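\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\def\pr{\mathbf P}
\def\E{\mathbf E}
\def\R{\mathbb R}
\let\eps=\varepsilon
\let\g=\gamma
\let\la=\lambda
\let\ls=\leqslant
\let\gs=\geqslant

\title{Distinguishing regular self-similar Gaussian processes from fractional Brownian motion, and finding them inside it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study regular self-similar Gaussian processes: their covariance is a smooth perturbation of that of fractional Brownian motion (fBm) with the same Orey index, and their Lamperti spectral density is positive. For two different such processes with a common known index, observed at $n$ equidistant points from the origin, the least sum of error probabilities of a test is asymptotic to $Cn^{-\chi}(\ln n)^{-1/2}$, with explicit $\chi$. When the origin is unknown, detection has a threshold at $d=1$, where $d$ is the relative entropy rate with respect to fBm. A regular process on $[0,1]$ is a two-sided fBm restarted at a suitable, possibly randomized, time if and only if $d<1$. This holds for every sub-fractional Brownian motion and every normalized bifractional Brownian motion with parameters in $(0,1)$.
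\end{abstract}

\section{Introduction}

Let $X=\{X(t)\colon t\gs0\}$ be a centered Gaussian process, self-similar with index $\g\in(0,1)$, and put $\sigma_X^2(s,t)=\E[X(t)-X(s)]^2$. Its Lamperti transform $e^{-\g u}X(e^u)$ is stationary. We write $f_X$ for the spectral density of this transform, so that
\[
\E X(s)X(t)=(st)^\g\int_\R e^{i\la\ln(t/s)}f_X(\la)\,d\la .
\]
Let $B=\{B(t)\colon t\in\R\}$ be the standard fractional Brownian motion (fBm) with index $\g$.

\begin{dfn}
The process $X$ is \textbf{regular} with index $\g$ if
\[
\E X(s)X(t)=\E B(s)B(t)+(st)^\g k(\ln(t/s)),\qquad s,t>0,
\]
for an even Schwartz function $k$, and the continuous density $f_X$ has no zeros.
\end{dfn}

For a regular process $\sigma_X(0,h)=ch^\g$ and
\[
\sigma_X^2(t,t+h)=h^{2\g}\big[1+O\big((h/t)^{2-2\g}\big)\big],\qquad 0<h\ls t.
\]
Hence conditions (C1) and (C2) of Kubilius and Melichov \cite{km} hold with scale constant $1$, and $X$ has the extended Orey index $\g$ of \cite{k}. Sub-fractional Brownian motion (subfBm) and normalized bifractional Brownian motion (bifBm) are regular.

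Exact confidence intervals for the index of fBm were constructed in \cite{bnp,bc}. In \cite{km} they were carried over to processes with non-stationary increments, for which the definition of the index treats the origin separately. The simulations there show that the intervals behave much alike in the different models. This raises two questions. How well can the observations tell these models apart? Is there anything besides the choice of origin that separates them from fBm?

It is known that subfBm and bifBm are related to fBm through an additive component which is smooth away from zero \cite{ln,rt}. Their sample paths and existence have been studied with the Lamperti transform (see \cite{tx,lv} for bifBm and \cite{np} for fBm). Singularity of bifBm laws is discussed by means of Baxter-type theorems in \cite{pr}, but such theorems do not separate processes with the same index and scale. Singularity on $[0,T]$ then follows from the ergodic theorem, which gives no error rate for discrete observations.

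The purpose of this paper is to answer both questions for regular processes. First we find the exact asymptotics of the least error probability. It decays only like a power of $n$, and for subfBm against fBm the exponent is always below $0.108$. Next we let the origin be unknown. The answer then depends on
\begin{equation}\label{d}
d=\frac1{4\pi}\int_\R\Big(\frac{f_X}{f_B}-1-\ln\frac{f_X}{f_B}\Big)\,d\la .
\end{equation}
A copy of $X$ that starts at an unknown time can be detected consistently if $d>1$ and cannot if $d<1$. Moreover, there is a random time $\tau$ such that $B(\tau+t)-B(\tau)$, $0\ls t\ls1$, has \emph{exactly} the law of $X$ if and only if $d<1$. The corresponding exceptional times have Hausdorff dimension $1-d$, in the sense of Theorem \ref{embed}. After normalization, all three examples of \cite{km} are therefore pieces of an fBm path. The index and the scale are treated as known, except in Proposition \ref{adapt}.

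Our trace formula is of the type proved by Kac \cite{kac} for Wiener--Hopf operators, and we use an inequality of Laptev and Safarov \cite{ls}. Determinants related to the subfBm case were studied in \cite{dik,fg}. The passage to error probabilities follows Bahadur and Ranga Rao \cite{br}; see \cite{bgl} for stationary Gaussian sequences. The closest predecessor of the threshold is the work of Davis and Monroe \cite{dm} on Brownian motion with a randomly started square-root drift. The truncated second moment argument comes from multiplicative chaos \cite{kah,ber}. Pitman and Tang \cite{pt} asked which processes can be found in Brownian motion by a random translation, and we use the shift-coupling theorem of Thorisson \cite{th}, a standard tool for such questions. Dimensions of exceptional times go back to Orey and Taylor \cite{ot}.

Section 2 treats observations that start at the origin. Section 3 treats an unknown origin and proves the embedding theorem. Section 4 applies the results to subfBm, bifBm and the fractional Ornstein--Uhlenbeck process.

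\section{Error probabilities}

Below, $C$ and $c$ are positive constants independent of $n$. The trace norm and the Hilbert--Schmidt norm are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$. For $0<a<1$,
\begin{align}
\int_\R e^{-i\la u}\big[(2\cosh\tfrac u2)^{2a}-2\cosh au\big]du&=\frac{|\Gamma(-a+i\la)|^2}{\Gamma(-2a)},\label{F1}\\
\int_\R e^{-i\la u}\big[2\cosh au-|2\sinh\tfrac u2|^{2a}\big]du&=\frac2\pi\,\Gamma(1+2a)\sin(\pi a)\cosh(\pi\la)\,|\Gamma(-a+i\la)|^2.\label{F2}
\end{align}
Indeed, for $-1/2<a<0$ the transforms of the two powers are beta integrals. Subtract $e^{a|u|}$ from each power, continue analytically to $a<1$, and then subtract $e^{-a|u|}$. The two rational terms that arise cancel. By (\ref{F2}),
\begin{equation}\label{fB}
f_B(\la)=\frac{\Gamma(1+2\g)\sin\pi\g}{2\pi^2}\,\cosh(\pi\la)\,|\Gamma(-\g+i\la)|^2 .
\end{equation}
Stirling's formula shows that $f_B\asymp(1+|\la|)^{-1-2\g}$ and that all derivatives of $\ln f_B$ of positive order are bounded. Thus, for regular $X$, the function $f_X/f_B-1$ is Schwartz and $f_X$ has the same two properties. In particular $\sigma_X(s,t)\ls C|t-s|^\g$, and we take continuous versions.

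Let $X_0$ and $X_1$ be regular with the same index. Put $f=f_{X_0}$ and $g=f_{X_1}/f-1$. Then $g$ is Schwartz and $\inf g>-1$. By self-similarity, observations at $kT/n$ are equivalent to observations at $k=1,\dots,n$.

We identify $X_0(e^v)$ isometrically with $e^{\g v}y_v\in L^2(\R)$, where $y_v(\la)=e^{i\la v}\sqrt{f(\la)}$. Let $P_n$ be the projection onto the span of $y_{\ln 1},\dots,y_{\ln n}$, and let $G$ be multiplication by $g$. Set
\[
\ell=\ln n,\qquad P_n^\perp=I-P_n,\qquad A_n=P_nGP_n .
\]
We regard $A_n$ also as an $n\times n$ matrix. In coordinates in which the sample of $X_0$ is standard normal, the sample of $X_1$ has covariance $I+A_n$.

Let $\mathcal W$ be the class of real smooth functions which, with all their derivatives, are $O((1+|\la|)^{-4})$. For $w\in\mathcal W$ put $w_u(\la)=(2\pi)^{-1/2}e^{i\la u}w(\la)$. The symbol $\eps(x)$ stands for $C(1+|x|)^{-2}$.

\begin{lem}\label{loc}
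Let $w\in\mathcal W$.

(a) If $0\ls u\ls\ell$, then $\|P_n^\perp w_u\|\ls\eps(u)+\eps(\ell-u)$.

(b) Let $J$ be an interval and let $P$ project onto a subspace of the closed span of $\{y_v\colon v\in J\}$. Then $\|Pw_u\|\ls\eps(\mathrm{dist}(u,J))$, with a constant independent of $J$ and $P$.
\end{lem}

\begin{proof}
All derivatives of $w/\sqrt f$ are integrable. Hence
\begin{equation}\label{rep}
w_u=\int_\R a(v-u)\,y_v\,dv
\end{equation}
with a bounded function $a$ that decreases faster than any power. For $v\in[0,\ell]$, approximating $X_0(e^v)$ by $X_0(\lfloor e^v\rfloor)$ gives $\|P_n^\perp y_v\|\ls Ce^{-\g v}$. For other $v$ this norm is at most $C$. This proves (a).

Next, $\langle y_v,w_u\rangle=b(v-u)$, where $b$, $b'$ and $b''$ decrease faster than any power. Take a smooth cutoff $\rho$ that equals $1$ on $J$ and vanishes at distance $1$ from $J$, with $C^2$ norm bounded independently of $J$. Write $\rho(v)b(v-u)=\int e^{i\la v}q(\la)\,d\la$ and $z=\bar q/\sqrt f$. Then $\langle y_v,z\rangle=\langle y_v,w_u\rangle$ for $v\in J$, so $Pw_u=Pz$. Since $1/f\ls C(1+\la^4)$, the norm $\|z\|$ is bounded by a constant times the Sobolev $H^2$ norm of $\rho\,b(\cdot-u)$. This proves (b).
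\end{proof}

Every real Schwartz function factors as $ww'$ with $w,w'\in\mathcal W$; take $w'=(1+\la^2)^{-2}$. Write $(x\otimes y)z=\langle z,y\rangle x$. If $g=ww'$, Plancherel's theorem gives $G=\int w_u\otimes w'_u\,du$ in the weak sense. Consequently, for bounded operators $S$ and $S'$,
\begin{equation}\label{tr}
\|SGS'^*\|_1\ls\int\|Sw_u\|\,\|S'w'_u\|\,du,\qquad \tr SGS'^*=\int\langle Sw_u,S'w'_u\rangle\,du,
\end{equation}
whenever the first integral is finite. Lemma \ref{loc} now yields
\begin{equation}\label{norms}
\|A_n\|_1\ls C(1+\ell),\qquad \|P_n^\perp GP_n\|_1\ls C .
\end{equation}

\begin{prop}\label{szego}
Let $F$ be real and smooth on $[\inf g,\sup g]$, with $F(0)=0$. Then
\[
\tr F(A_n)-\frac{\ln n}{2\pi}\int_\R F(g(\la))\,d\la
\]
converges to a finite limit.
\end{prop}

\begin{proof}
The projections $P_n$ increase, so they converge strongly. Conjugation by the multiplier $e^{i\la\ell}$ fixes $G$ and turns $P_n$ into the projection onto the span of $y_{\ln(k/n)}$, $k\ls n$. These projections converge strongly to the projection $P_-$ onto the closed span of $\{y_v\colon v\ls0\}$.

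Factor the Schwartz function $F(g)$ as $ww'$. By (\ref{tr}),
\[
\tr P_nF(G)P_n-\frac\ell{2\pi}\int F(g)=\int_{\R\setminus[0,\ell]}\langle P_nw_u,P_nw'_u\rangle\,du-\int_0^\ell\langle P_n^\perp w_u,P_n^\perp w'_u\rangle\,du .
\]
The integrands are bounded by $\eps(u)+\eps(\ell-u)$. Split the line at $\ell/2$ and substitute $u=\ell+v$ in the right part. The two strong limits and dominated convergence show that this expression converges.

It remains to treat $\Delta_n(F)=\tr P_nF(G)P_n-\tr F(A_n)$. For $F(x)=x^j$,
\[
\Delta_n(F)=\sum_{i=1}^{j-1}\tr\big[A_n^{i-1}P_n\,G\,P_n^\perp G^{j-i}P_n\big].
\]
Apply (\ref{tr}) to the displayed factor $G$, now with $g=ww'$. The integrand is bounded by $C\|P_nw_u\|\,\|P_n^\perp w'_u\|\ls\eps(u)+\eps(\ell-u)$. The same splitting proves convergence, so $\Delta_n(F)$ converges for polynomials.

If $e$ is a unit eigenvector of $A_n$ in the range of $P_n$, with eigenvalue $\mu$, then $(G-\mu)e=P_n^\perp Ge$. Taylor's formula gives
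\[
|\langle F(G)e,e\rangle-F(\mu)|\ls\tfrac12\|F''\|_\infty\|P_n^\perp Ge\|^2 .
\]
Summing and using (\ref{norms}), we get $|\Delta_n(F)|\ls C\|F''\|_\infty$. Polynomial approximation in $C^2$ completes the proof.
\end{proof}

Let $\pr_j$ be the law of $(X_j(1),\dots,X_j(n))$ and let $L_n=d\pr_1/d\pr_0$. Denote the eigenvalues of $A_n$ by $\mu_i$; they lie in $[\inf g,\sup g]$. Under $\pr_1$,
\begin{equation}\label{llr}
\ln L_n=\frac12\sum_i\big[\mu_iZ_i^2-\ln(1+\mu_i)\big]
\end{equation}
with independent standard normal $Z_i$. Put
\[
d=\frac1{4\pi}\int[g-\ln(1+g)],\qquad \sigma^2=\frac1{4\pi}\int g^2,\qquad
\psi(s)=\frac1{4\pi}\int[\ln(1+sg)-s\ln(1+g)] .
\]
Proposition \ref{szego} gives
\begin{equation}\label{KL}
K_n:=\E_1\ln L_n=d\ln n+O(1),\qquad \mathrm{Var}_1\ln L_n=\sigma^2\ln n+O(1).
\end{equation}
If $g\not\equiv0$, then $\psi$ is strictly concave on $[0,1]$ and vanishes at both ends. Let $s_*$ be its maximizer and let $\chi=\psi(s_*)$. Since $\psi'(0)=d$, we have $0<\chi<d$.

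\begin{thm}\label{error}
Let $X_0$ and $X_1$ be regular with the same index and different laws. Let $e_n$ be the least sum of the two error probabilities of a test between them, based on the values at $kT/n$, $1\ls k\ls n$. Then there is $C_*\in(0,\infty)$ such that
\[
e_n\sim C_*\,n^{-\chi}(\ln n)^{-1/2}.
\]
\end{thm}

\begin{proof}
Write $s=s_*$. By (\ref{llr}) and Proposition \ref{szego},
\[
M_n:=\E_1L_n^{-s}=\prod_i(1+\mu_i)^{s/2}(1+s\mu_i)^{-1/2}\sim c\,n^{-\chi}.
\]
Let $\widetilde\pr=M_n^{-1}L_n^{-s}\pr_1$ and $q(x)=\min(e^{sx},e^{-(1-s)x})$. Then
\[
e_n=\E_1\min(1,L_n^{-1})=M_n\widetilde\E q(\ln L_n)=\frac{M_n}{2\pi}\int_\R\frac{\phi_n(t)\,dt}{(s-it)(1-s+it)},
\]
where $\phi_n$ is the characteristic function of $\ln L_n$ under $\widetilde\pr$.

Under this law, (\ref{llr}) holds with the coefficient of $Z_i^2$ replaced by $\nu_i=\mu_i/(1+s\mu_i)$. By Proposition \ref{szego}, the mean is $\psi'(s)\ell+O(1)=O(1)$ and the variance is $|\psi''(s)|\ell+O(1)$. The $\nu_i$ are bounded, so Lyapunov's theorem gives $\phi_n(t/\sqrt\ell)\to\exp(-|\psi''(s)|t^2/2)$. Also
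\[
|\phi_n(t)|=\prod_i(1+t^2\nu_i^2)^{-1/4}\ls\exp\big(-c\ell\min(t^2,1)\big)
\]
for large $n$. Thus the region $|t|>1$ contributes $O(n^{-c})$ to the integral. Dominated convergence on the rest gives
\[
\sqrt\ell\,e_n/M_n\longrightarrow\big[s(1-s)\sqrt{2\pi|\psi''(s)|}\,\big]^{-1}.\qedhere
\]
\end{proof}

\begin{cor}
In the setting of Theorem \ref{error}, let $\ln(1/\alpha_n)=d\ln n+z\sigma\sqrt{\ln n}$ with $z\in\R$. Then
\[
\sup\{\pr_1(E)\colon \pr_0(E)\ls\alpha_n\}\longrightarrow1-\Phi(z),
\]
where $\Phi$ is the standard normal distribution function.
\end{cor}

\begin{proof}
By (\ref{llr}) and (\ref{KL}), $(\ln L_n-d\ell)/(\sigma\sqrt\ell)$ is asymptotically standard normal under $\pr_1$. The event $\{L_n\gs1/\alpha_n\}$ is admissible, and every admissible event satisfies $\pr_1(E)\ls\pr_1(L_n>1/(\ell\alpha_n))+1/\ell$.
\end{proof}

In particular, any confidence interval that misses $\g$ with probability at most $n^{-a}$ under $X_0$, where $a>d$, has coverage tending to one under $X_1$. For $a<d$ the bound on the probability of a miss does not by itself imply any asymptotic coverage.

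\section{Unknown origin}

From now on $X_0=B$ and $X_1=X$, so $d$ is given by (\ref{d}). Let $\Omega$ be the space of continuous paths on $\R$ vanishing at zero, with locally uniform convergence, and let $\pr$ be the law of $B$. Put $\theta_u\omega=\omega(u+\cdot)-\omega(u)$. This flow preserves $\pr$. It is ergodic, because the increments of $B$ are Gaussian and have a spectral density. For $h>0$ set
\[
L_n^h(\omega)=L_n\big(h^{-\g}\omega(h),\dots,h^{-\g}\omega(nh)\big),\qquad L_0^h=1.
\]
Thus $\E L_n^h(\theta_uB)=1$ for every $u$. We first show that missing the origin by one or two grid steps has little effect.

\begin{lem}\label{shift}
If $g\not\equiv0$, then $\big(\ln L_n^h(\theta_{\vartheta h}X)-d\ln n\big)/(\sigma\sqrt{\ln n})$ converges in law to $N(0,1)$, uniformly in $\vartheta\in[1,2]$ and $h>0$.
\end{lem}

\begin{proof}
We may take $h=1$. Let $V$ be the isometry of $L^2(\R)$ that sends $B(t)$ to $B(t+\vartheta)-B(\vartheta)$. The standardized sample of $\theta_\vartheta X$ has covariance $I+A'_n$, where $A'_n=P_nV^*GVP_n$. With $g=ww'$,
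\[
A'_n-A_n=\int\big[P_nV^*w_u\otimes P_nV^*w'_u-P_nw_u\otimes P_nw'_u\big]\,du .
\]
We have $\|Vy_v-y_v\|\ls\min(2,4e^{-\g v})$. Hence (\ref{rep}) gives
\[
\|V^*w_u-w_u\|\ls\|w_u-Vw_u\|\ls\eps(u),\qquad u\gs0.
\]
For $u<0$, apply Lemma \ref{loc}(b) with $J=[0,\infty)$ to the projections $P_n$ and $VP_nV^*$. It gives $\|P_nw_u\|+\|P_nV^*w_u\|\ls\eps(u)$. The same bounds hold for $w'$. Therefore $\|A'_n-A_n\|_1\ls C$.

In standardized coordinates $2\ln L_n(x)=x^\top Dx-\ln\det(I+A_n)$, where $D=A_n(I+A_n)^{-1}$ is bounded. Replacing the covariance $I+A_n$ by $I+A'_n$ thus changes the mean and variance in (\ref{KL}) by $O(1)$. The coefficients of the diagonalized quadratic form stay bounded, so Lyapunov's theorem applies.
\end{proof}

The next lemma rests on the near independence of distant increments of fBm; compare \cite{ns}.

\begin{lem}\label{dec}
There is $c_0\in(0,1/2]$ such that $\E\big[L_m^h(B)L_n^h(\theta_rB)\big]\ls2$ for all $m,n$ and all $h,r>0$ with $mh\ls c_0r$.
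\end{lem}

\begin{proof}
By scaling let $r=1$. Let $U$ and $U'$ be the two standardized samples and let $R$ be their cross-covariance matrix. We use the time-reversed moving average representation
\[
B(t)=\int k_x(t)\,dW(x),\qquad k_x(t)=c\big[(x-t)_+^{\g-1/2}-x_+^{\g-1/2}\big].
\]
The vector $U'$ depends only on the increments of $W$ on $[1,\infty)$. Regard each $U_i$ as a linear functional of the path on $[0,c_0]$. Then $\|R\|_2^2\ls\int_1^\infty\sum_iU_i(k_x)^2\,dx$.

A linear combination $\xi$ of increments satisfies $\E\xi(B)^2=c\int|\xi(e^{i\la\cdot})|^2|\la|^{-1-2\g}d\la$. Suppose that $\xi$ is supported in $[0,1]$ and $\varphi\in C^2[0,1]$. Extending $\varphi-\varphi(0)$ to a compactly supported $C^2$ function and using the Cauchy--Schwarz inequality, we get
\[
\xi(\varphi)^2\ls C\,\E\xi(B)^2\,\big(\|\varphi'\|_\infty+\|\varphi''\|_\infty\big)^2.
\]
On $[0,c_0]$, scaling adds the factor $c_0^{2-2\g}$. There $k_x'$ and $k_x''$ are $O(x^{\g-3/2})$ for $x\gs1$. Since the $U_i(B)$ are orthonormal, $\sum_iU_i(k_x)^2\ls Cc_0^{2-2\g}x^{2\g-3}$. Hence $\|R\|_2\ls Cc_0^{1-\g}$.

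Choose $c_0$ so that $\|R\|_2\max(1,\|g\|_\infty)\ls1/2$. The Gaussian integral in the statement is then finite and equals $\det(I-RA_nR^\top A_m)^{-1/2}$. As $\|RA_nR^\top A_m\|_1\ls1/4$, it is at most $(3/4)^{-1/2}$.
\end{proof}

For $n=2^j$ let $Q_n=L_n^{1/n}\,\pr$. This is a centered Gaussian law on $\Omega$. Relative to $\pr$, its covariance is the identity plus the compression of $G$ to the span of $B(k/n)$, $1\ls k\ls n$. These compressions converge strongly to $P_-GP_-$. The incremental variances under $Q_n$ are at most $C|t-s|^{2\g}$, which gives tightness. Hence $Q_n$ converges weakly to a law $Q$, under which the path on $[0,1]$ is distributed as $X$.

\begin{prop}\label{chaos}
Let $d<1$, $0<\beta<1-d$ and $\eta>0$. There is a random measure $\mathfrak m$ on $[0,1]$, defined jointly with $B$, such that
\[
\E\,\mathfrak m[0,1]\gs1-\eta,\qquad \E\iint|u-v|^{-\beta}\,\mathfrak m(du)\,\mathfrak m(dv)<\infty,
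\]
and, for every Borel function $\varphi\gs0$,
\begin{equation}\label{dom}
\E\int\varphi(B,u)\,\mathfrak m(du)\ls\int_0^1\!\!\int\varphi(\theta_{-u}\omega,u)\,Q(d\omega)\,du .
\end{equation}
Moreover, $\overline Q:=\int_0^1Q\circ\theta_{-u}^{-1}\,du$ is absolutely continuous with respect to $\pr$.
\end{prop}

\begin{proof}
Fix $\delta\in(d,1-\beta)$. Let $n$ be a power of two and $h=1/n$. For large $M$ consider the event
\[
E=\big\{L_n^h\ls Mn^\delta\big\}\cap\bigcap_{m=1,2,4,\dots,n}\big\{L_n^h\ls M(n/m)^\delta L_m^h\big\}.
\]
The ratio $L_n^h/L_m^h$ is the likelihood ratio of the centered Gaussian laws $L_n^h\pr$ and $L_m^h\pr$, whose covariances are uniformly comparable. Under $Q_n$ its logarithm therefore has the form (\ref{llr}), with eigenvalues in a fixed compact subset of $(-1,\infty)$. On such a set $x^2\ls C(x-\ln(1+x))$, so the variance is at most $C$ times the mean.

If $n/m=2^i$, the mean is $K_n-K_m\ls di\ln2+C$ by (\ref{KL}). The fourth central moment is at most $15$ times the squared variance. The first event in $E$ is handled in the same way, with $L_0^h=1$. Markov's inequality gives
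\[
Q_n(E^c)\ls C\sum_{i\gs0}\frac{(1+i)^2}{\big(\ln M-C+(\delta-d)i\ln2\big)^4}.
\]
Choose $M$, independently of $n$, so that this is at most $\eta$.

Put $Z(u)=(L_n^h\mathbf 1_E)(\theta_uB)$ and $\mathfrak m_n(du)=Z(u)\,du$ on $[0,1]$. Then $\E\,\mathfrak m_n[0,1]\gs1-\eta$. Let $u<v$ and $r=v-u$. If $c_0r\gs h$, take the power of two $m$ with $c_0r/2<mh\ls c_0r$. Otherwise take $m=0$. In both cases
\[
Z(u)\ls M\big(2/(c_0r)\big)^\delta L_m^h(\theta_uB).
\]
Lemma \ref{dec} yields $\E Z(u)Z(v)\ls CMr^{-\delta}$. Since $\beta+\delta<1$, the expected $\beta$-energies of $\mathfrak m_n$ are bounded, and so is $\E\,\mathfrak m_n[0,1]^2$.

Along a subsequence, $(B,\mathfrak m_n)$ converges in law to a pair $(B,\mathfrak m)$. The mass bound passes to the limit by uniform integrability, and the energy bound by lower semicontinuity. By invariance of $\pr$, inequality (\ref{dom}) holds with $\mathfrak m_n$ and $Q_n$ in place of $\mathfrak m$ and $Q$. It passes to the limit for bounded continuous $\varphi\gs0$, and hence holds for Borel $\varphi\gs0$.

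Finally, if $\pr(N)=0$, then (\ref{dom}) with $\varphi=\mathbf 1_{N^c}$ gives $\overline Q(N^c)\gs1-\eta$. Since $\eta$ is arbitrary, $\overline Q(N)=0$.
\end{proof}

Consider testing whether a continuous process $Y$ on $[0,2]$ is the fBm $B$. Call $Y$ an \emph{alternative} if, for some non-random $\tau\in[0,1]$, the process $\theta_\tau Y$ has the law of $X$ on $[0,1]$.

\begin{thm}\label{test}
Let $X$ be regular and let $d$ be given by (\ref{d}).

(a) If $d<1$, then for every sequence of tests with size tending to zero, the infimum of the power over the alternatives tends to zero. This holds even if the whole path is observed.

(b) Let $h=1/(n+2)$. The test which rejects when
\[
\max_{1\ls j\ls n+3}L_n^h(\theta_{jh}Y)\gs(n+3)\ln n
\]
uses only the values $Y(kh)$ and has size at most $1/\ln n$. If $d>1$, its power tends to one uniformly over the alternatives. If $d=1$, its power is at least $1/2-o(1)$, again uniformly.
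\end{thm}

\begin{proof}
The laws $Q\circ\theta_{-u}^{-1}$, $0\ls u\ls1$, are alternatives, and their average $\overline Q$ is absolutely continuous with respect to $\pr$. This gives (a). In (b), the size is bounded by Markov's inequality. For the power, take $j=\lceil\tau/h\rceil+1$ and apply Lemma \ref{shift} with $\vartheta=j-\tau/h$.
\end{proof}

We use the following result of Thorisson \cite{th}. Let a locally compact second countable group act measurably on a measurable space. Suppose that the laws of two random elements agree on invariant sets. Then, on an extended probability space, some random group element transforms the first into a copy of the second.

\begin{thm}\label{embed}
Let $X$ be regular with index $\g$, let $B$ be the two-sided fBm with that index, and let $d$ be given by (\ref{d}).

(a) There is a real random variable $\tau$, possibly on an extended probability space, such that
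\[
\{B(\tau+t)-B(\tau)\colon0\ls t\ls1\}\overset{law}{=}\{X(t)\colon0\ls t\ls1\}
\]
if and only if $d<1$. In that case such a time also exists for every process whose law on $C[0,1]$ is absolutely continuous with respect to that of $X$.

(b) Let $d<1$. For a Borel set $\mathcal C\subset C[0,1]$ put $\mathcal T=\{t\in\R\colon\theta_tB|_{[0,1]}\in\mathcal C\}$. If $X\in\mathcal C$ with positive probability, then $\dim_H\mathcal T\gs1-d$ a.s. There is a set $\mathcal C$, containing $X$ a.s., for which $\dim_H\mathcal T=1-d$ a.s.
\end{thm}

\begin{proof}
Let $d<1$ and let $N\subset\Omega$ be a shift-invariant Borel set. Then $Q(N)=\overline Q(N)$. Since $\pr(N)\in\{0,1\}$ and $\overline Q\ll\pr$, we get $Q(N)=\pr(N)$. The same holds for every probability law $Q'\ll Q$. Thorisson's theorem gives the required times.

For the lower bound in (b), choose $\eta$ smaller than the probability that $X\in\mathcal C$. Applying (\ref{dom}) to the complement of $\mathcal T$ gives $\E\,\mathfrak m(\mathcal T\cap[0,1])>0$. So, with positive probability, $\mathcal T$ carries a non-zero finite measure of finite $\beta$-energy. This event is analytic and shift-invariant, and therefore has probability one. Frostman's energy criterion gives $\dim_H\mathcal T\gs\beta$ for every $\beta<1-d$.

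For the remaining assertions we may assume $d>0$. Put $h=1/(n+2)$ and
\[
\zeta_n(\omega,x)=\mathrm{Leb}\{\vartheta\in[1,2]\colon L_n^h(\theta_{\vartheta h}\omega)\gs x\}.
\]
This depends only on $\omega|_{[0,1]}$. Call the interval $[ih,(i+1)h]$ \emph{$x$-marked} if it contains a point $t$ with $\zeta_n(\theta_tB,x)\gs1/4$. In that case $\{u\colon L_n^h(\theta_uB)\gs x\}$ occupies measure at least $h/4$ in $[(i+1)h,(i+3)h]$. The expectation of this measure is at most $2h/x$. Hence
\begin{equation}\label{mark}
\pr\big([ih,(i+1)h]\text{ is $x$-marked}\big)\ls8/x .
\end{equation}

Suppose that $d\gs1$ and that $\tau$ exists. Take $x=n\ln n$. Lemma \ref{shift} gives $\liminf\E\zeta_n(X,x)\gs1/2$, also when $d=1$, because $\ln\ln n=o(\sqrt{\ln n})$. As $0\ls\zeta_n\ls1$, the time $\tau$ lies in a marked interval with probability at least $1/3-o(1)$. By (\ref{mark}), for fixed $R$ the probability that a marked interval meets $[-R,R]$ tends to zero. Thus $|\tau|>R$ with probability at least $1/3$ for every $R$, which is impossible. This completes (a).

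Finally, let $0<d<1$. Let $\mathcal C$ consist of the paths such that, for every rational $a\in(0,d)$, we have $\zeta_n(\omega,n^a)\gs1/4$ for infinitely many powers of two $n$. By Lemma \ref{shift}, $\zeta_n(X,n^a)\to1$ in probability, so $X\in\mathcal C$ a.s. Each point of $\mathcal T$ lies in an $n^a$-marked interval for infinitely many such $n$. By (\ref{mark}), the expected number of these intervals meeting $[-R,R]$ is $O(n^{1-a})$. For $p>1-a$, the sum of the $p$-th powers of their lengths, over all powers of two $n$, is therefore finite a.s. Hence $\dim_H\mathcal T\ls1-a$, and we let $a\uparrow d$.
\end{proof}

By self-similarity, $[0,1]$ can be replaced by any $[0,T]$. When $d<1$, a property of path segments that a.s. holds for fBm from all starting times simultaneously also holds for $X$ from its origin. We do not claim that $\tau$ can be chosen as a function of $B$ alone.

\section{Applications}

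To apply the theorems it is enough to compute $g=f_X/f_B-1$, check that $g>-1$, and bound $d$. For the two self-similar examples, the function $k$ is smooth and decreases exponentially together with all its derivatives.

\subsection{Sub-fractional Brownian motion}

\begin{dfn}[\cite{bgt}]
The \textbf{subfBm} with index $H\in(0,1)$ is $S^H(t)=(B(t)+B(-t))/\sqrt2$, $t\gs0$, where $B$ has index $H$.
\end{dfn}

\begin{lem}\label{sub}
The process $S^H$ is regular with index $H$, and
\begin{gather*}
g(\la)=\frac{\cos\pi H}{\cosh\pi\la},\qquad d=\frac{\cos\pi H}{4\pi}+\frac{4H^2-1}{16}<0.108,\\
\chi=\max_{0\ls s\ls1}\bigg[\frac{1-s}{16}+\frac{sH^2}4-\frac{\arccos^2(s\cos\pi H)}{4\pi^2}\bigg].
\end{gather*}
\end{lem}

\begin{proof}
Here $k(u)=\cosh Hu-\frac12(2\cosh\frac u2)^{2H}$. The formula for $g$ follows from (\ref{F1}), (\ref{fB}) and $1/\Gamma(-2H)=-\Gamma(1+2H)\sin(2\pi H)/\pi$. For $|a|<1$,
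\[
\int_\R\frac{d\la}{\cosh\pi\la+a}=\frac{2\arccos a}{\pi\sqrt{1-a^2}},\qquad\text{so}\qquad
\int_\R\ln\Big(1+\frac a{\cosh\pi\la}\Big)d\la=\frac\pi4-\frac{\arccos^2a}\pi .
\]
This gives $d$ and $\psi$. The function $x-\ln(1+x)$ increases as $x$ moves away from zero. Hence $d$ is below the larger of its limits at $H=0$ and $H=1$, which is $3/16-1/(4\pi)<0.108$.
\end{proof}

Thus Theorem \ref{embed} applies to every subfBm. For $H\ne1/2$, the error in Theorem \ref{error} can be attained without knowing the parameters.

\begin{prop}\label{adapt}
There is one sequence of tests of $\varkappa B$ against $\varkappa S^H$, based on the values at $kT/n$ and using neither $H$ nor $\varkappa$, whose sum of error probabilities is $(1+o(1))e_n$ for every fixed $H\in(0,1)\setminus\{1/2\}$ and $\varkappa>0$.
\end{prop}

\begin{proof}
The data are distributed as $\varsigma=\varkappa(T/n)^H$ times the process at $1,\dots,n$. Put $p=(H,\ln\varsigma)$. Call a probability negligible if it is $O(n^{-N})$ for every $N$ under both models. By equivalence of moments, a Gaussian polynomial of degree two exceeds $n^c$ times its $L^2$ norm in absolute value only with negligible probability.

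Let $V_i$ be the mean of the squared second differences at lag $i=1,2$. The second differences of fBm have a bounded spectral density. So, in standardized coordinates, the matrix of $V_i/\varsigma^2$ has norm $O(1/n)$. By (\ref{norms}), under both models $V_i/\varsigma^2$ has mean $i^{2H}(4-4^H)+O(\ell/n)$ and variance $O(1/n)$. Put
\[
\widehat H=\tfrac12\log_2(V_2/V_1),\qquad \widehat\varsigma^{\,2}=V_1/(4-4^{\widehat H}),
\]
and round $(\widehat H,\ln\widehat\varsigma)$ to a point $\widehat p$ of $n^{-1}\mathbb Z^2$. Then $|\widehat p-p|\ls n^{-2/5}$ except with negligible probability. Let $\Lambda(p)$ be the log-likelihood ratio at $p$. We reject fBm when $\Lambda(\widehat p)>0$, deciding arbitrarily if this is undefined.

Fix $p'$ with $|p'-p|\ls n^{-2/5}$ and put $\delta=n^{-1/3}$. For large $n$, each of the two covariance matrices at $p'$ lies between $1-\delta$ and $1+\delta$ times the corresponding matrix at $p$. Indeed, both samples are fixed linear images of $2n$ consecutive increments of fBm. The ratio of the spectral densities of these increments is $1+O(n^{-2/5}\ell)$ for $|\la|\gs n^{-N}$. In units of $\varsigma^2$, the remaining frequencies contribute a matrix of norm $O(n^{1-N(1-H)})$, while the least eigenvalue is at least $c/n$. It suffices to take $N$ large.

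Use the coordinates standardized at $p$. Let $D$ and $D'$ be the matrices of the quadratic parts of $2\Lambda(p)$ and $2\Lambda(p')$. We have just shown that $\|D-D'\|\ls C\delta$. The constants in (\ref{norms}) are locally uniform in $H$, so $\|D\|_1+\|D'\|_1\ls C\ell$. Hence $\Lambda(p')-\Lambda(p)$ has variance $O(\delta\ell)$ under both models.

Its mean is also $O(\delta\ell)$. To see this, put $F(x)=\frac12[\ln(1+x)-x/(1+x)]$. Under fBm the means of $\Lambda(p)$ and $\Lambda(p')$ are $-\tr F(A_n(p))$ and $-\tr F(A_n(p'))+O(\delta\ell)$. By the min-max principle the ordered eigenvalues of these matrices differ by $O(\delta)$, and $|F(x)-F(y)|\ls C|x-y|(|x|+|y|)$. Under subfBm the mean of the difference changes by $\frac12\tr[(D'-D)A_n]=O(\delta\ell)$.

A union bound over the $O(n^2)$ grid points $p'$ gives $|\Lambda(\widehat p)-\Lambda(p)|\ls n^{-1/10}$ except with negligible probability. A test that agrees with the likelihood ratio test outside $\{|\Lambda(p)|\ls n^{-1/10}\}$ has total error at most $\exp(n^{-1/10})e_n$. By Theorem \ref{error}, negligible terms are $o(e_n)$.
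\end{proof}

\begin{rem}
For any $\g$ and any $a\gs0$, the density $(1+a/\cosh\pi\la)f_B$ defines a regular process. Its rate $d$ increases continuously from $0$ to $\infty$ with $a$. So all cases of Theorems \ref{test} and \ref{embed} occur for every Orey index.
\end{rem}

\subsection{Bifractional Brownian motion}

\begin{dfn}[\cite{hv}]
The \textbf{bifBm} $B^{H,K}$ is the centered Gaussian process with covariance $2^{-K}[(s^{2H}+t^{2H})^K-|t-s|^{2HK}]$.
\end{dfn}

\begin{lem}
Let $H,K\in(0,1)$. Then $2^{(K-1)/2}B^{H,K}$ is regular with index $\g=HK$,
\[
g(\la)=-\frac{\pi\g\,|\Gamma(1-\frac K2+\frac{i\la}{2H})|^2}{\Gamma(1-K)\Gamma(1+2\g)\sin(\pi\g)\,|\Gamma(1-\g+i\la)|^2\cosh\pi\la},
\]
and $d<5/8$.
\end{lem}

\begin{proof}
Now $k(u)=\frac12(2\cosh Hu)^K-\cosh\g u$. Formula (\ref{F1}) with $a=K/2$ and formula (\ref{fB}) give $g$. In particular,
\[
|g(0)|=\frac{\Gamma(1-K/2)^2}{\Gamma(1-K)}\cdot\frac{\Gamma(1+\g)}{\Gamma(1+2\g)\Gamma(1-\g)} .
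\]
Both factors are less than one by strict log-convexity of $\Gamma$. The first equals
\[
(1-K)\int_0^1[x(1-x)]^{-K/2}dx\ls\pi(1-\g).
\]
If $\g\gs1/2$, log-convexity also gives $\Gamma(1+\g)\Gamma(2)\ls\Gamma(1+2\g)\Gamma(2-\g)$, so the second factor is at most $1-\g$. Thus, for all $\g$,
\begin{equation}\label{g0}
|g(0)|<1,\qquad |g(0)|\ls4(1-\g)^2 .
\end{equation}

Put $p(x)=1+\la^2/x^2$. The product formulas for $\Gamma$ and $\cosh$ give
\[
|g(\la)|=|g(0)|\prod_{j\gs1}\frac{p(j-\g)}{p(j-\frac12)\,p(2Hj-\g)} .
\]
For $j\gs1$ we have $p(2j-\g)\ls p(2Hj-\g)$ and $p(2j+1-\g)\ls p(2j-\frac12)$. By (\ref{g0}), $|g(0)|\,p(1-\g)<p(\frac12)$. The factor $p(\frac52)$ in the denominator has not been used. So, with $b=5/2$,
\[
-\frac{b^2}{b^2+\la^2}<g(\la)<0 .
\]
This proves regularity, and
\[
d<\frac1{4\pi}\int_\R\bigg[\ln\Big(1+\frac{b^2}{\la^2}\Big)-\frac{b^2}{b^2+\la^2}\bigg]d\la=\frac b4=\frac58 .\qedhere
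\]
\end{proof}

Hence $B^{H,K}$ has the law of $2^{(1-K)/2}[B(\tau+\cdot)-B(\tau)]$ on $[0,1]$, for a suitable $\tau$ and the fBm $B$ with index $HK$. Theorem \ref{error} gives the error asymptotics for the normalized bifBm against fBm, against subfBm, and against any other normalized bifBm with the same index.

\subsection{Ornstein--Uhlenbeck process}

Let $Y$ solve $Y(t)=x_0-\mu\int_0^tY(s)\,ds+\varkappa B(t)$ on $[0,1]$, where $\mu,\varkappa>0$. This process is not self-similar, but the last assertion of Theorem \ref{embed}(a) covers it.

\begin{lem}
For every $\g\in(0,1)$ there is a random time $\tau$ such that $Y$ has the law of $x_0+\varkappa[B(\tau+\cdot)-B(\tau)]$ on $[0,1]$.
\end{lem}

\begin{proof}
Let $J$ denote integration from zero. Then $Y-x_0=(I+\mu J)^{-1}(\varkappa B-\mu x_0t)$. The Cameron--Martin space of $B$ on $[0,1]$ is, with an equivalent norm, the image of $L^2[0,1]$ under the Riemann--Liouville integral of order $\g+1/2$ \cite{du}. It contains the function $t$, since $t^{1/2-\g}\in L^2[0,1]$.

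The operator $J$ commutes with this fractional integral. So on the Cameron--Martin space $J$ is Hilbert--Schmidt and $I+\mu J$ is invertible. By the Feldman--H\'ajek theorem, the laws of $(Y-x_0)/\varkappa$ and $B$ are equivalent. Apply Theorem \ref{embed}(a) with $X=B$, for which $d=0$.
\end{proof}

\end{document}
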